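# Universal Matrix Completion with Side Information: The Price of Removing Incoherence

Claude

*Autonomous unpublished manuscript*

## Abstract

The trace norm program of Xu, Jin and Zhou completes a fixed incoherent $n\times m$ matrix from few entries when its columns and rows lie in known subspaces of dimensions $r_a$ and $r_b$. We ask how many entries it needs to recover *every* such matrix of rank at most $r$ from one set of positions. Let $\epsilon_a=1-r_a/n$, $\epsilon_b=1-r_b/m$ and $L=\ln(e/(\epsilon_a\epsilon_b))$. We prove a lower bound of order
$$\min\{r_ar_b,\; r(r_a+r_b)/(\epsilon_a\epsilon_b)\}$$
for all side information and all sets of positions. For uniformly random subspaces and suitably designed positions, we prove the same upper bound with $r+L$ in place of $r$. The bounds therefore match up to constants when $L=O(r)$. Identifying the target can be much cheaper. For $n\times n$ matrices and subspaces in general position of codimension $k$, where $r\ln n\ll k\ll\sqrt{rn}$, all targets are determined by $o(n^2)$ entries, yet the program needs $(1-o(1))n^2$.

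## 1 Introduction

In matrix completion with side information, the target has the form $M=AZ_0B^\top$. The matrices $A\in\mathbb R^{n\times r_a}$ and $B\in\mathbb R^{m\times r_b}$ are known, and $Z_0$ has rank at most $r$. Xu, Jin and Zhou [1] proved that trace norm minimization finds $Z_0$ from $O(r(r_a+r_b)\ln(r_a+r_b)\ln(n+m))$ random entries.

The constant in this bound grows at least linearly with the coherence $\mu_0$ of the target, which cannot be checked from $A$ and $B$. Indeed, every pair $A,B$ admits a rank-one target with $\mu_0\ge\max(r_a,r_b)$, obtained by projecting suitable coordinate vectors onto the two feature spaces. For this target the bound exceeds $r_ar_b$, the total number of unknowns. The guarantee also requires the target to be fixed before the positions are drawn.

Without side information these restrictions are unavoidable, since a single nonzero entry can hide at any unobserved position. Side information can exclude such matrices. This raises two questions:

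- *Universal recovery.* How many entries does the program of [1] need to recover all targets of rank at most $r$?
- *Identification.* How many are needed if any decoder may be used?

We show that both answers depend on the fractions $\epsilon_a$ and $\epsilon_b$ of directions that the side information rules out. When both fractions are at least $1/2$ and the feature spaces are uniformly random, $O(r(r_a+r_b))$ entries suffice for universal recovery, with no coherence parameter and no logarithm. When both equal a small number $\epsilon$, identification costs about $r(r_a+r_b)/\epsilon$ entries and universal recovery costs about $r(r_a+r_b)/\epsilon^2$, each capped at $r_ar_b$. No choice of features or positions avoids the second factor of $1/\epsilon$.

Section 2 discusses earlier work, Section 3 states the results, Section 4 works out the square case, and Section 5 concludes. The proofs are in the supplementary material.

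## 2 Related work

**Matrix Completion** The classical theory treats a fixed incoherent target [2, 3]. Its optimal order $\mu_0rn\ln n$ was recently established in [4, 5]. Bhojanapalli and Jain [6] obtained universal recovery on expanders under a strong incoherence condition. Under standard incoherence alone, deterministic patterns need order $n^2$ entries when $r\ge2$ [7]. We assume nothing about the target beyond its rank and its consistency with the side information.

**Side Information** The model was studied in [1, 8]. Chen [9] removed the joint coherence parameter, and [10, 11] analyzed nonconvex methods. The bounds in [1, 9, 10, 11] all grow with $\mu_0$. The restricted isometry of Zilber and Nadler [12] covers all targets, but uses at least order $r_ar_b\ln n$ entries.

Cai and Zhang [13] proved universal recovery from $O(r(r_a+r_b))$ Gaussian rank-one measurements; see also [14]. Their model uses fresh feature vectors for each measurement, which here would require $n,m\gtrsim r(r_a+r_b)$. We reach the same order with $n=2r_a$ and $m=2r_b$. Forbes and Shpilka [15] give an algebraic scheme that, in our language, identifies all targets for Vandermonde features once $n,m\gtrsim r_a+r_b$. We know of no earlier result that determines the dependence on $\epsilon_a$ and $\epsilon_b$.

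**Proof Techniques** Our upper bound extends Kashin's theorem on random subspaces [16, 17]. Its main tool is a trace norm version of the low $M^*$ estimate [18], proved by Schechtman's method of subgaussian increments [19]. A different Gaussian comparison for matrix variables appears in [20]. We also use a tree-structured group norm with the bottom-up thresholding of [21], the Rademacher analysis of the trace norm [22], and graph regularization [23]. The identification bound combines double sampling [24] with zero-pattern counting [25], which was applied to random graphs in [26].

## 3 Universal Matrix Completion with Side Information

We fix the setting, state the bounds, and then interpret them for multi-label learning.

### 3.1 Universal Recovery and Identification

Let $A$ and $B$ have orthonormal columns, and let $1\le r\le\min(r_a,r_b)$. Write
$$k_a=n-r_a,\quad k_b=m-r_b,\quad \epsilon_a=\frac{k_a}n,\quad \epsilon_b=\frac{k_b}m,\quad L=\ln\frac e{\epsilon_a\epsilon_b}.$$
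Division by zero gives $+\infty$. Let $\mathcal S=\{AZB^\top:Z\in\mathbb R^{r_a\times r_b}\}$. For $\Omega\subseteq[n]\times[m]$, the operator $\mathcal R_\Omega$ sets the entries outside $\Omega$ to zero. The program of [1] is
$$\min_Z\|Z\|_{tr}\quad\text{s.t.}\quad\mathcal R_\Omega(AZB^\top)=\mathcal R_\Omega(M).\tag{1}$$

The triple $(A,B,\Omega)$ is **universal** if, for every $M=AZ_0B^\top$ of rank at most $r$, the only minimizer of (1) is $Z_0$. It is **identifying** if distinct matrices in $\mathcal S$ of rank at most $r$ differ on $\Omega$. A decoder $\mathcal R_\Omega(M)\mapsto\hat M$ is **$K$-stable** if
$$\|\hat M-M\|_{tr}\le K\sum_{i>r}\sigma_i(M)\quad\text{for all }M\in\mathcal S,$$
where $\sigma_i$ is the $i$th largest singular value. Throughout, $C$ is an absolute constant that may change from line to line.

### 3.2 Theoretical Results

**Theorem 1.** *The following hold for all $A$, $B$ and $\Omega$.*

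*(i) If the triple is identifying, then*
$$|\Omega|\ge\frac14\min\Big\{r_ar_b,\ r\Big(\frac{r_a}{\epsilon_b}+\frac{r_b}{\epsilon_a}\Big)\Big\}.$$

*(ii) If the triple is universal, then*
$$|\Omega|\ge2^{-12}\min\Big\{r_ar_b,\ \frac{r(r_a+r_b)}{\epsilon_a\epsilon_b}\Big\}.$$
*The same bound, divided by $(K+1)^2$, holds whenever a $K$-stable decoder exists.*

Part (ii) also covers trace norms with fixed positive row and column weights, because such weights only change the two subspaces.

**Theorem 2.** *Let $k_a,k_b\ge1$, and let $A$ and $B$ be independent and uniformly distributed among matrices with orthonormal columns. In each case below, with probability at least $0.9$, the triple is universal and (1) is $4$-stable.*

*(i) $\Omega$ is a certain set, depending only on $n,m,r_a,r_b,r$, with*
$$|\Omega|\le\min\Big\{r_ar_b,\ C\frac{(r+L)(r_a+r_b)}{\epsilon_a\epsilon_b}\Big\}.$$

*(ii) $\min(k_a,k_b)\ge\max(r,2L)$, and each entry is observed independently with probability $p$, where*
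$$pnm\ge CL\,\frac{(r+L)(r_a+r_b)}{\epsilon_a\epsilon_b}.$$

This is the distribution of side information in the synthetic experiments of [1]. Theorems 1(ii) and 2(i) match up to constants whenever $L=O(r)$. If $r_a\le n/2$, $r_b\le m/2$ and $n,m\ge10$, then $L<2.4$, and independent sampling already attains the optimal order $r(r_a+r_b)$.

We say that $A$ and $B$ are in *general position* if any $r_a$ rows of $A$ are linearly independent, and so are any $r_b$ rows of $B$. The matrices in Theorem 2 have this property almost surely.

**Theorem 3.** *Let $k_a,k_b\ge1$. There is a set $\Omega$ with*
$$|\Omega|\le\min\Big\{r_ar_b,\ CLr\Big(\frac{r_a}{\epsilon_b}+\frac{r_b}{\epsilon_a}\Big)\Big\}$$
*such that $(A,B,\Omega)$ is identifying for all $A,B$ in general position.*

So Theorem 1(i) is tight within a factor $O(L)$. The penalties $1/\epsilon_a$ and $1/\epsilon_b$ add for identification, and they multiply for the convex program.

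### 3.3 Application to Multi-Label Learning

Let $M$ hold the real-valued scores of $n$ instances on $m$ labels. The choice in [1] is $B=I$. Inequality (2) in the supplement then gives $|\Omega|\ge r_am$ for identification, which is the cost of fitting every label separately. Some assumption on the target is therefore indispensable in that setting.

Known linear relations among the labels can replace such an assumption. Suppose that $n\ge2r_a$, $r_a\ge m$, and $k_b$ relations are known, with $L\le r\le k_b\le m/2$. For random side information, Theorems 1 and 2 give the order $r_am\cdot r/k_b$. The saving over separate fits is thus of order $k_b/r$, and no side information of the same dimensions saves more.

## 4 The Square Case

For weak side information, the lower bound holds with leading constant one.

**Corollary 4.** *Let $m=n\to\infty$ and $k_a=k_b=k\ge r$.*

*(a) If $k=o(\sqrt{rn})$, every universal triple has $|\Omega|\ge(1-o(1))n^2$.*

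*(b) If $k/\sqrt{(r+\ln n)n}\to\infty$, some universal triple has $|\Omega|=o(n^2)$.*

*(c) If $k/(r\ln n)\to\infty$, one set of $o(n^2)$ entries is identifying for all $A,B$ in general position.*

Table 1 lists the resulting orders at fixed rank.

Table 1: The smallest $|\Omega|$ over all side information, for fixed $r$. A tilde hides a factor of at most $O(\ln n)$.

| Codimension $k$ | Identification | Universal recovery by (1) |
|---|---|---|
| $n^\alpha$, $0<\alpha<1/2$ | $\tilde\Theta(n^{2-\alpha})$ | $(1-o(1))n^2$ |
| $n^\alpha$, $1/2\le\alpha<1$ | $\tilde\Theta(n^{2-\alpha})$ | $\tilde\Theta(n^{3-2\alpha})$ |
| at least $n/2$ | $\Theta(r_a)$ | $\Theta(r_a)$ |

## 5 Conclusion

Random side information can remove the incoherence assumption from trace norm completion. We have determined the number of entries required up to a constant factor when $L=O(r)$, and up to a factor $O(1+L/r)$ in general. We do not know whether the additive $L$ in Theorem 2 is needed, or the further factor $L$ for independent sampling. Theorem 3 provides no efficient decoder. By Theorem 1, a decoder that beats the trace norm bound by an unbounded factor cannot be $O(1)$-stable.

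# Supplementary Material

Section 1 proves the lower bounds, Section 2 proves Theorem 2, and Section 3 proves Theorem 3. We write $\|H\|$ for the spectral norm, $\|H\|_1=\sum_{ij}|H_{ij}|$, and $\|H\|_{(r)}=\sum_{i\le r}\sigma_i(H)$.

## 1 Proof of Theorem 1

We restrict attention to a few lightly observed columns, which produces the factor $1/\epsilon_b$. A trace computation on these columns then produces the factor $1/\epsilon_a$. We use the following fact repeatedly: in a subspace of codimension $k$, the vectors supported on a set $T$ form a space of dimension at least $|T|-k$.

### 1.1 The Bound for Identification

Let $T$ consist of the $k_b+r$ columns with the fewest observations. Choose $V\in\mathbb R^{m\times r}$ with independent columns that lie in $\operatorname{col}(B)$ and are supported on $T$. The matrices $AXV^\top$ have rank at most $r$ and form a linear space of dimension $rr_a$. For an identifying triple, $\mathcal R_\Omega$ is injective on this space, so $T$ contains at least $rr_a$ observations. Hence
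$$|\Omega|\ge\frac{rr_am}{k_b+r}\ge\frac12\min\Big\{r_ar_b,\frac{rr_a}{\epsilon_b}\Big\}.\tag{2}$$
Together with its transpose, this proves part (i).

### 1.2 A Competitor with Small Trace Norm

**Lemma 1.** *Let $S$ be a set of $s\ge8k_a$ rows, and let $\mathcal B\subseteq\operatorname{col}(B)$ have dimension $t$. Let $D\ge0$ be an integer such that, for every $i\in S$, the space*
$$E_i=\{w\in\mathcal B:\ w_j=0\text{ whenever }(i,j)\in\Omega\}$$
*has dimension at least $t-D$. For any integer $1\le\rho\le\min(\lceil s/2\rceil,t-D)$, there are $M,M'\in\mathcal S$ that agree on $\Omega$, with $1\le\operatorname{rank}M\le\rho$ and*
$$\frac{\|M'\|_{tr}^2}{\|M\|_{tr}^2}\le\frac{16\,k_aDt}{\rho s\,(t-D-\rho+1)}.\tag{3}$$

*Proof.* Shrink each $E_i$ to dimension exactly $t-D$. Choose $\mathcal A\subseteq\operatorname{col}(A)$ of dimension $s-k_a$, supported on $S$, and let $P_{\mathcal A}$ be its orthogonal projector. In the $st$-dimensional matrix space $\mathbb R^S\otimes\mathcal B$, define three orthogonal projectors:

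- $P$ projects onto $\mathcal A\otimes\mathcal B$;
- $P_E$ projects onto $\bigoplus_{i\in S}e_i\otimes E_i$;
- $\Pi$ projects onto the intersection of these two spaces.

Then $Q=P-\Pi$ is also an orthogonal projector. We have
$$\operatorname{Tr}(P_EP)=(t-D)\sum_{i\in S}\|P_{\mathcal A}e_i\|^2=(t-D)(s-k_a).$$
Counting dimensions gives $\operatorname{Tr}(P_E\Pi)=\operatorname{Tr}\Pi\ge s(t-D)-k_at$. Subtracting,
$$\operatorname{Tr}(P_EQ)\le k_aD.$$

Let $\tau_i$ be the trace of the quadratic form $w\mapsto\|Q(e_iw^\top)\|_F^2$ on $E_i$, and let $q_i=1-\|P_{\mathcal A}e_i\|^2$. These numbers are nonnegative, with $\sum_{i\in S}\tau_i\le k_aD$ and $\sum_{i\in S}q_i=k_a\le s/8$. So at least $\lceil s/2\rceil$ rows satisfy both $\tau_i\le4k_aD/s$ and $q_i\le1/2$. Pick $\rho$ such rows $i_1,\dots,i_\rho$.

We choose orthonormal vectors $w_l\in E_{i_l}$ one at a time. The part of $E_{i_l}$ orthogonal to the earlier vectors has dimension at least $t-D-\rho+1$. It therefore contains a unit vector with
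$$\|Q(e_{i_l}w_l^\top)\|_F^2\le\theta:=\frac{4k_aD}{s(t-D-\rho+1)}.$$
Averaging over signs gives a matrix $W=\sum_l\pm e_{i_l}w_l^\top$ with $\|Q(W)\|_F^2\le\rho\theta$.

Set $M=P(W)=P_{\mathcal A}W$ and $M'=Q(W)$. Both lie in $\mathcal S$, and their difference $\Pi(W)$ vanishes on $\Omega$. The rank of $M$ is at most $\rho$. Since $\|W\|=1$,
$$\|M\|_{tr}\ge\langle M,W\rangle=\sum_l(1-q_{i_l})\ge\rho/2.$$
The rows of $M'$ lie in $\mathcal B$, so $\|M'\|_{tr}^2\le t\|M'\|_F^2\le t\rho\theta$. This gives (3). $\square$

### 1.3 Proof of Theorem 1(ii)

Under either hypothesis the triple is identifying, and
$$\|M\|_{tr}\le\kappa\|M'\|_{tr}\tag{4}$$
whenever $M,M'\in\mathcal S$ agree on $\Omega$ and $\operatorname{rank}M\le r$. For a universal triple, $\kappa=1$. A $K$-stable decoder must output $M$ on these data, so $\|M-M'\|_{tr}\le K\|M'\|_{tr}$, and we may take $\kappa=K+1$.

By symmetry, it suffices to show that
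$$|\Omega|\ge2^{-11}\kappa^{-2}\min\{r_ar_b,\ rr_a/(\epsilon_a\epsilon_b)\}.\tag{5}$$
If $\epsilon_a\ge1/16$ or $k_b\le r$, this follows from (2).

Otherwise put $t=\min(k_b,r_b)\ge r$. Let $T$ consist of the $k_b+t$ least observed columns, which contain at most $2\epsilon_b|\Omega|$ observations. Choose $\mathcal B\subseteq\operatorname{col}(B)$ of dimension $t$ supported on $T$. Put $D=\lfloor4\epsilon_b|\Omega|/n\rfloor$, and let $S$ be the set of rows with at most $D$ observations in $T$. Then $s\ge n/2\ge8k_a$.

If $D>t/2$, then $|\Omega|\ge nt/(8\epsilon_b)\ge r_ar_b/8$, and (5) holds.

If $D\le t/2$, take $\rho=\lceil r/4\rceil\le\lceil s/2\rceil$. Then $t-D-\rho+1>t/4$, so Lemma 1 applies. With (4) it gives
$$\kappa^{-2}\le\frac{64k_aD}{\rho s}\le\frac{2^{11}\epsilon_a\epsilon_b|\Omega|}{rn}.$$
Since $n\ge r_a$, this proves (5). $\square$

### 1.4 Proof of Corollary 4

Parts (b) and (c) follow from Theorems 2(i) and 3, because $L=O(\ln n)$.

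For (a), note that $k=o(n)$. Suppose that, for a fixed $\delta>0$ and arbitrarily large $n$, a universal triple leaves at least $\delta n^2$ entries unobserved. Let $T$ consist of the $\lceil6k/\delta\rceil$ least observed columns. At least $\delta n/2$ rows have $\delta|T|/2\ge3k$ or more unobserved entries in $T$.

Apply Lemma 1 to these rows, with $\mathcal B$ supported on $T$, $t=|T|-k$, $D=|T|-3k$ and $\rho=r$. Since $t-D-\rho+1\ge k$, the right side of (3) is at most
$$\frac{32|T|^2}{\delta rn}=O\Big(\frac{k^2}{\delta^3rn}\Big)=o(1).$$
This contradicts (4) with $\kappa=1$. $\square$

## 2 Proof of Theorem 2

Lemma 2 reduces recovery to two deterministic conditions, one on the side information and one on the observations. Lemma 4 verifies the first, and Lemmas 5 and 6 verify the second.

We use the following published facts. Below, $\Gamma$ is a matrix of independent standard Gaussians, and $w(\mathcal T)=\mathbb E\sup_{X\in\mathcal T}\langle\Gamma,X\rangle$.

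- **(F1)** For a Lipschitz function $f$ of a standard Gaussian vector and $u\ge1$, $\|f-\mathbb Ef\|_{L_u}\le C\sqrt u\,\big\|\|\nabla f\|_2\big\|_{L_u}$. If $f$ is $1$-Lipschitz, then $\operatorname{Var}f\le1$ and $\mathbb P(f>\mathbb Ef+t)\le e^{-t^2/2}$ for $t\ge0$. Integrating gives $\mathbb E(f-\mathbb Ef-t)_+^2\le2e^{-t^2/2}$ [27].
- **(F2)** If a centered process satisfies $\|Z_X-Z_Y\|_{L_u}\le C\sqrt u\|X-Y\|_F$ for all $u\ge1$, then $\mathbb E\sup_{\mathcal T}Z_X\le Cw(\mathcal T)$. This is Talagrand's comparison inequality [28].
- **(F3)** For matrices of equal size, $\|(YY^\top)^{1/2}-(Y'Y'^\top)^{1/2}\|_F\le\sqrt2\|Y-Y'\|_F$ [29].
- **(F4)** Let $\Gamma$ be $k\times\rho$ with $\rho\le k$. A uniformly chosen eigenvalue $\chi$ of $\Gamma^\top\Gamma/k$ has $\mathbb E\chi=1$ and $\mathbb E\chi^2=(k+\rho+1)/k\le3$. Chevet's inequality gives $\mathbb E\|\Gamma^\top Y\|\le\sqrt\rho\|Y\|+\|Y\|_F$ for fixed $Y$. If $k\ge2\rho$, the condition number of $\Gamma$ is at most $C$ with probability at least $0.995$ [28].
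- **(F5)** Consider a graph on $\nu$ vertices with independent edges of maximum probability $p$, and let $u\ge1$. With probability at least $1-\nu^{-u}$, the following holds for every set of at most $10/p$ vertices. After the edges at these vertices are deleted, the adjacency matrix is within $Cu^{3/2}(\sqrt{p\nu}+\sqrt{d'})$, in spectral norm, of the original expected adjacency matrix. Here $d'$ is the largest remaining degree [23, Theorem 2.1].

### 2.1 Deterministic Conditions for Universal Recovery

Let $h=2^\ell$ be the smallest power of two with $h\ge L$, so that $h<2L$. For $0\le l\le\ell$, cut $[n]$ and $[m]$ into consecutive intervals of length $2^l$, the last possibly shorter. A product of two such intervals is a *tile of level $l$*. A tile of positive level is partitioned into at most four *children* of the preceding level. Define
$$\Phi_l(H)=\sum_{\tau\text{ of level }l}\|H_\tau\|_F,\qquad\Phi(H)=\sum_{l<\ell}\Phi_l(H)+\sqrt h\,\Phi_\ell(H).$$
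Using this norm in place of $\|H\|_1$ is what avoids multiplicative logarithms in Theorem 2(i).

**Lemma 2.** *Suppose that $\alpha\beta\le1/4$ and that*

**A1** $\quad\|H\|_{(r)}\le\alpha\,\Phi(H)$ *for all $H\in\mathcal S$;*

**A2** $\quad\Phi(H)\le\beta\|H\|_{tr}$ *for all $H\in\mathcal S$ with $\mathcal R_\Omega(H)=0$.*

*Then the triple is universal and (1) is $4$-stable.*

*Proof.* The conditions give the null space property
$$\|H\|_{(r)}\le\tfrac14\|H\|_{tr}\quad\text{for all }H\in\mathcal S\text{ with }\mathcal R_\Omega(H)=0.\tag{6}$$
The rest uses only (6), as in [30]. Let $M+H$ correspond to a minimizer of (1). Mirsky's inequality gives
$$\|M\|_{tr}\ge\|M+H\|_{tr}\ge\sum_i|\sigma_i(M)-\sigma_i(H)|\ge\|M\|_{tr}-2\sum_{i>r}\sigma_i(M)+\|H\|_{tr}-2\|H\|_{(r)}.$$
Hence $\|H\|_{tr}\le4\sum_{i>r}\sigma_i(M)$. $\square$

### 2.2 Condition A1 for Random Side Information

#### 2.2.1 A Low $M^*$ Estimate for the Trace Norm

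**Lemma 3.** *Let $G$ be a $k\times\nu$ standard Gaussian matrix, and let $q\le k$. For every compact $\mathcal T\subseteq\mathbb R^{\nu\times q}$ containing $0$,*
$$\mathbb E\sup\{\|X\|_{tr}:X\in\mathcal T,\ GX=0\}\le Cw(\mathcal T)/\sqrt k.$$

*Proof.* Put $R=(G^\top G+kI)^{1/2}$, $F_X=\|RX\|_{tr}$ and $Z_X=\mathbb EF_X-F_X$.

*The mean.* Let $X=U\Sigma V^\top$ be a compact singular value decomposition, and put $\Gamma=GU$. Then
$$F_X=\|(\Gamma^\top\Gamma+kI)^{1/2}\Sigma\|_{tr}\ge\operatorname{Tr}\big((\Gamma^\top\Gamma+kI)^{1/2}\Sigma\big).$$
By rotation invariance, $\mathbb E(\Gamma^\top\Gamma+kI)^{1/2}=\sqrt k\,(\mathbb E\sqrt{1+\chi})\,I$. Since $\sqrt{1+x}\ge1+x/2-x^2/8$ for $x\ge0$, (F4) gives $\mathbb EF_X\ge\frac98\sqrt k\|X\|_{tr}$. If $GX=0$, then $F_X=\sqrt k\|X\|_{tr}$. Therefore
$$GX=0\quad\Longrightarrow\quad Z_X\ge\tfrac18\sqrt k\|X\|_{tr}.\tag{7}$$

*First increment bound.* The gradient of $F_X$ with respect to $G$ is
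$$\nabla F_X=GR^{-1}(RXX^\top R)^{1/2}R^{-1}.$$
For $X$ of full column rank, this is a rewriting of $GX(X^\top R^2X)^{-1/2}X^\top$. The general case follows because both sides depend only on $XX^\top$. Now $\|GR^{-1}\|\le1$ and $\|R^{-1}\|\le k^{-1/2}$, so (F3) gives
$$\|\nabla(F_{X+\Delta}-F_X)\|_F\le\sqrt{2/k}\,\|R\Delta\|_F\le\sqrt2\big(\|\Delta\|_F+\|G\Delta\|_F/\sqrt k\big).$$
The function $\|G\Delta\|_F$ is $\|\Delta\|$-Lipschitz and has mean at most $\sqrt k\|\Delta\|_F$. Two applications of (F1) yield
$$\|Z_{X+\Delta}-Z_X\|_{L_u}\le C\sqrt u\big(\|\Delta\|_F+\sqrt{u/k}\,\|\Delta\|\big).\tag{8}$$

*Second increment bound.* $F_X$ is also the trace norm of $GX$ stacked on $\sqrt kX$. Hence $|F_{X+\Delta}-F_X|\le\|G\Delta\|_{tr}+\sqrt k\|\Delta\|_{tr}$. The function $\|G\Delta\|_{tr}$ is $\|\Delta\|_F$-Lipschitz and has mean at most $\sqrt k\|\Delta\|_{tr}$. Thus
$$\|Z_{X+\Delta}-Z_X\|_{L_u}\le C\big(\sqrt k\|\Delta\|_{tr}+\sqrt u\|\Delta\|_F\big).\tag{9}$$

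*Combining the bounds.* Write $\Delta=\Delta_1+\Delta_2$, where $\Delta_1$ carries the singular values above $\sqrt{k/u}\|\Delta\|_F$. Then
$$\|\Delta_1\|_{tr}\le\sqrt{u/k}\,\|\Delta\|_F,\qquad\|\Delta_2\|\le\sqrt{k/u}\,\|\Delta\|_F.$$
Use (9) for the step from $X$ to $X+\Delta_1$, and (8) for the step from there to $X+\Delta$. We obtain $\|Z_{X+\Delta}-Z_X\|_{L_u}\le C\sqrt u\|\Delta\|_F$ for all $u\ge1$. Now (F2) and (7) finish the proof. $\square$

#### 2.2.2 Bounding $\|H\|_{(r)}$ by $\Phi(H)$

**Lemma 4.** *Suppose that $\operatorname{col}(A)$ and $\operatorname{col}(B)$ are uniformly distributed and that $\min(k_a,k_b)\ge\max(r,2L)$. With probability at least $0.98$, Condition **A1** holds with $\alpha=C\sqrt{(r+L)/(k_ak_b)}$.*

*Proof.* Let $(\nu,k)$ be $(n,k_a)$ or $(m,k_b)$. The corresponding feature space has the law of $\ker G$, and $e^{-h}\le k/\nu$.

*A criterion.* Let $\Psi$ be a norm on $\mathbb R^{\nu\times q}$, with $q\le k$. Suppose that for every $\lambda\ge2$ there is $\eta=\eta(\Gamma)\ge0$ with
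$$\langle\Gamma,X\rangle\le(\lambda+2)\Psi(X)+\eta\|X\|_F\ \text{ for all }X,\qquad\mathbb E\eta^2\le2\nu e^{-\lambda^2h/2}.\tag{10}$$
We claim that, with probability at least $0.99$,
$$\|X\|_{tr}\le C\Psi(X)/\sqrt k\quad\text{whenever }GX=0.\tag{11}$$

Put $\gamma^2=2e^{1-\lambda^2/2}$, so that $\mathbb E\eta^2\le\gamma^2k$. The unit ball $\mathcal T$ of the norm $(\lambda+2)\Psi+\gamma\sqrt k\|\cdot\|_F$ then has $w(\mathcal T)\le2$. By Lemma 3 and Markov's inequality, with probability at least $0.99$, every $X$ with $GX=0$ satisfies
$$\|X\|_{tr}\le C(\lambda+2)\Psi(X)/\sqrt k+C\gamma\|X\|_F,$$
where $C$ does not depend on $\lambda$. Fix $\lambda$ so that $C\gamma\le1/2$, and absorb the last term. This proves (11).

*The side of $A$.* Let $I$ range over the row intervals of level $\ell$, and let $X_I$ be the corresponding strip of $X$. Put $\bar r=\max(r,h)$. On $\mathbb R^{n\times r}$, take $\Psi(X)=\sqrt{\bar r}\sum_I\|X_I\|_{tr}$. Truncating the singular values of each $\Gamma_I$ at $(\lambda+2)\sqrt{\bar r}$ gives the first part of (10), with
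$$\eta^2=\sum_I|I|\big(\|\Gamma_I\|-(\lambda+2)\sqrt{\bar r}\big)_+^2.$$
Since $\mathbb E\|\Gamma_I\|\le2\sqrt{\bar r}$, (F1) gives the second part. Apply (11) to $X=HV$, where $V$ holds the top $r$ right singular vectors of $H$. For all $H\in\mathcal S$ we get
$$\|H\|_{(r)}\le C\sqrt{\bar r/k_a}\,\sum_I\|H_I\|_{tr}.\tag{12}$$

*The side of $B$.* We verify (10), in transposed form, for $\Psi=\Phi$ on $\mathbb R^{h\times m}$. Define recursively
$$y_\tau=|\Gamma_\tau|\ \text{ at level }0,\qquad y_\tau=\Big(\sum_{\tau'\text{ child of }\tau}(y_{\tau'}-2)_+^2\Big)^{1/2}\ \text{ at higher levels}.$$
Children are disjoint, so by induction $y_\tau$ is a $1$-Lipschitz function of $\Gamma_\tau$. Also $\mathbb Ey_\tau\le2$. Indeed, this is clear at level $0$, and if it holds for the children, then $\mathbb E(y_{\tau'}-2)_+^2\le\operatorname{Var}y_{\tau'}\le1$ for each of them.

Using $y_{\tau'}\le2+(y_{\tau'}-2)_+$ and the Cauchy–Schwarz inequality at each level gives
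$$\langle\Gamma,X\rangle\le2\sum_{l<\ell}\Phi_l(X)+\sum_{\tau\text{ of level }\ell}y_\tau\|X_\tau\|_F.$$
By (F1), (10) therefore holds with $\eta^2=\sum_{\tau\text{ of level }\ell}(y_\tau-2-\lambda\sqrt h)_+^2$.

Apply (11) to each strip $H_I$, padding the last with zero rows if necessary. This gives $\|H_I\|_{tr}\le C\Phi(H_I)/\sqrt{k_b}$. Since $\sum_I\Phi(H_I)=\Phi(H)$, substitution in (12) proves the lemma. $\square$

### 2.3 Condition A2 for the Observed Entries

#### 2.3.1 Independent Entries

**Lemma 5.** *Let $A$ and $B$ be independent and uniformly distributed, allowing $r_a=n$ or $r_b=m$. Observe each entry independently with probability $p$, and put*
$$\Lambda=\max\{\|H\|_1:\ H\in\mathcal S,\ \mathcal R_\Omega(H)=0,\ \|H\|_{tr}\le1\}.$$
*Then $\mathbb E\Lambda\le C\sqrt{(r_a+r_b)/p}$.*

*Proof.* Let $d=pnm(1/r_a+1/r_b)$. Then $d\ge p(n+m)$ and $nm/d\le(r_a+r_b)/p$. Since $\Lambda\le\sqrt{nm}$, we may assume $d\ge1$.

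*Trimming.* Let $\delta$ be the indicator matrix of $\Omega$, and let $\delta'$ be an independent copy. View rows and columns as vertices, with degrees taken in $\delta+\delta'$. Each degree has mean and variance at most $2d$. Delete the vertices of degree above $4d$ in decreasing order of degree, breaking ties by index, but stop after $\lceil1/p\rceil$ deletions. Let $\mathcal K$ be the set of remaining positions, and put $\Xi=\mathcal R_{\mathcal K}(\delta'-\delta)$.

Every remaining degree is at most
$$d'=4d+p\sum_v(\deg v-4d)_+.$$
The inequality $(x-a)_+\le x^2/(4a)$ gives $\mathbb E(\deg v-4d)_+\le1/4$, so $\mathbb Ed'\le5d$. Apply (F5) to $\delta$ and to $\delta'$, and integrate its tail bound. This gives $\|\Xi\|\le\zeta(\sqrt d+\sqrt{d'})$ for a random variable with $\mathbb E\zeta^2\le C$. Hence
$$\mathbb E\|\Xi\|\le C\sqrt d,\qquad\mathbb E\|\Xi\|_F\le\sqrt{2pnm}.\tag{13}$$

*Symmetrization.* Let $\pi_{ij}=\mathbb P\big((i,j)\notin\mathcal K\mid\delta,\ \delta'_{ij}=1\big)$. Chebyshev's inequality for the degrees of row $i$ and column $j$ gives $\mathbb E\pi_{ij}\le4/d$. Fix $A,B,\delta$, and let $H$ attain $\Lambda$. Since $H$ vanishes on $\Omega$ and $\|H\|_F\le1$,
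$$\mathbb E_{\delta'}\sum_{ij}\Xi_{ij}|H_{ij}|=p\sum_{ij}(1-\pi_{ij})|H_{ij}|\ge p\Lambda-p\Big(\sum_{ij}\pi_{ij}\Big)^{1/2}.$$
Given $\delta+\delta'$, the set $\mathcal K$ is fixed and the nonzero entries of $\Xi$ are independent uniform signs. The Rademacher contraction principle [28] therefore gives
$$p\,\mathbb E\Lambda-2p\sqrt{nm/d}\le\mathbb E\sup_{H\in\mathcal S,\ \|H\|_{tr}\le1}\sum_{ij}\Xi_{ij}|H_{ij}|\le\mathbb E\|A^\top\Xi B\|.\tag{14}$$

*Averaging over the features.* An $n\times r_a$ Gaussian matrix factors as $\Gamma=A(\Gamma^\top\Gamma)^{1/2}$, with independent factors. The second factor has mean $\sqrt n(\mathbb E\sqrt\chi)I$, and $\mathbb E\sqrt\chi\ge3^{-1/2}$ by (F4) and Hölder's inequality. For fixed $Y$, the inequalities of Jensen and Chevet thus give
$$\mathbb E\|A^\top Y\|\le\sqrt{3/n}\,\big(\sqrt{r_a}\|Y\|+\|Y\|_F\big).$$
The analogous bound holds for $B$, and $\mathbb E_B\|\Xi B\|_F^2=(r_b/m)\|\Xi\|_F^2$. With (13),
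$$\mathbb E\|A^\top\Xi B\|\le\frac C{\sqrt{nm}}\Big(\sqrt{r_ar_b}\,\mathbb E\|\Xi\|+\sqrt{r_a+r_b}\,\mathbb E\|\Xi\|_F\Big)\le C\sqrt{p(r_a+r_b)}.$$
Substituting in (14) completes the proof. $\square$

#### 2.3.2 Tiles at Several Scales

**Lemma 6.** *Let $h\le\min(n,m)$ and $0<p\le1$. There is a set $\Omega$ with $|\Omega|\le15pnm$ such that every $H\in\mathbb R^{n\times m}$ vanishing on $\Omega$ satisfies*
$$\Phi(H)\le C\sqrt{(n+m)/p}\,\|H\|_{tr}.$$

*Proof.* Select each tile of level $l$ independently with probability $p_l$, where $p_l=2^{-l/2}p$ for $l<\ell$ and $p_\ell=p$. Let $\Omega$ be the union of the selected tiles. Then $\mathbb E|\Omega|\le5pnm$.

The tiles of level $l$ form a grid with at most $2n/2^l$ rows and $2m/2^l$ columns. Let $\Lambda_l$ be the quantity in Lemma 5 for this grid, with full feature spaces. It depends only on the selected tiles, and
$$\mathbb E\Lambda_l\le C\sqrt{(n+m)/(2^lp_l)}.$$

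Let $H$ vanish on $\Omega$. Take independent uniform signs $\xi_i,\xi'_j$, and compress $H$ to the grid by
$$\tilde H_\tau=\sum_{(i,j)\in\tau}\xi_iH_{ij}\xi'_j.$$
The matrix $\tilde H$ vanishes at the selected tiles. We have $\mathbb E\tilde H_\tau^2=\|H_\tau\|_F^2$ and $\mathbb E\tilde H_\tau^4\le9\|H_\tau\|_F^4$, so Hölder's inequality gives $\mathbb E|\tilde H_\tau|\ge\|H_\tau\|_F/3$.

Compression sends $xy^\top$ to $\tilde x\tilde y^\top$, where $\mathbb E\|\tilde x\|^2=\|x\|^2$ and $\mathbb E\|\tilde y\|^2=\|y\|^2$. Summing over a singular value decomposition gives $\mathbb E\|\tilde H\|_{tr}\le\|H\|_{tr}$. Consequently,
$$\Phi_l(H)\le3\,\mathbb E_{\xi,\xi'}\|\tilde H\|_1\le3\Lambda_l\|H\|_{tr}.$$
Finally,
$$\mathbb E\Big[\sum_{l<\ell}\Lambda_l+\sqrt h\,\Lambda_\ell\Big]\le C\sqrt{\frac{n+m}p}\Big(\sum_{l\ge0}2^{-l/4}+1\Big).$$
With positive probability, neither the bracketed sum nor $|\Omega|$ exceeds three times its mean. Fix such an outcome. $\square$

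### 2.4 Proof of Theorem 2

*Part (ii).* Each $\Phi_l(H)$ is at most $\|H\|_1$, so $\Phi(H)\le(\ell+\sqrt h)\|H\|_1\le C\sqrt L\|H\|_1$. By Lemmas 4 and 5 and Markov's inequality, with probability at least $0.97$, **A1** and **A2** hold with
$$\alpha\beta\le C\sqrt{\frac{L(r+L)(r_a+r_b)}{pnm\,\epsilon_a\epsilon_b}}.$$
This is at most $1/4$ when the constant in the theorem is large, and Lemma 2 applies.

*Part (i).* Put $N=C_1(r+L)(r_a+r_b)/(\epsilon_a\epsilon_b)$, with $C_1$ a large constant. If $N\ge r_ar_b$, take $\Omega=[r_a]\times[r_b]$. Almost surely $\mathcal R_\Omega$ is then injective on $\mathcal S$, which suffices.

Suppose that $N<r_ar_b$. We use only the first $n'=\min(n,2r_a)$ rows and the first $m'=\min(m,2r_b)$ columns, and mark all quantities for this corner with primes. Then $\epsilon_a'\ge\epsilon_a/2$, $\epsilon_b'\ge\epsilon_b/2$ and $L'\le3L$. The inequality $N<r_ar_b$ implies
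$$\min(k_a',k_b')\ge C_1(r+L)/2\ge\max(r,2L').$$

The truncated feature matrices $A'$ and $B'$ have uniformly distributed column spaces. Apply Lemma 4 to these spaces, and take $\Omega$ from Lemma 6 with $p=N/(15n'm')\le1$. Then $|\Omega|\le N$. With probability at least $0.98$, the corner $H'=A'ZB'^\top$ of every $H=AZB^\top$ vanishing on $\Omega$ satisfies
$$\|H'\|_{(r)}\le C\sqrt{\frac{(r+L)(n'+m')}{pk_a'k_b'}}\,\|H'\|_{tr}\le\frac C{\sqrt{C_1}}\|H'\|_{tr}.\tag{15}$$

It remains to pass from $H'$ to $H$. If $n'=n$, then $A'$ has condition number one. Otherwise write $A'=\Gamma'(\Gamma^\top\Gamma)^{-1/2}$, where $\Gamma'$ consists of the first $2r_a$ rows of an $n\times r_a$ Gaussian matrix $\Gamma$. By (F4), $A'$ has condition number at most $C$ with probability at least $0.99$. The same holds for $B'$.

On these events, the singular values of $H'$ agree with those of $H$ up to a common scale and bounded factors. So (15) holds for $H$ with a larger absolute constant, and for large $C_1$ this is (6). The total failure probability is at most $0.04$. $\square$

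## 3 Proof of Theorem 3

By general position, $[r_a]\times[r_b]$ is always identifying. Orthonormality plays no role here, so we may pass to the corner as above and assume $n\le2r_a$ and $m\le2r_b$. Put $k=\min(k_a,k_b)$, $\epsilon=\min(\epsilon_a,\epsilon_b)$ and $p=C_2rL/k$, with $C_2$ a large constant. Then
$$pnm\le2C_2rL\,(r_a/\epsilon_b+r_b/\epsilon_a).$$
If $p>1/2$, the set $[r_a]\times[r_b]$ is small enough. Otherwise, include each entry in $\Omega$ independently with probability $p$.

**Supports are large.** Let $H\in\mathcal S$ be nonzero and of rank at most $2r$. Let $S$ and $T$ be its sets of nonzero rows and columns, of sizes $s$ and $t$. By general position, a nonzero column has more than $k_a$ nonzero entries, and a nonzero row has more than $k_b$. Thus $s>k_a$, $t>k_b$, and $H$ has at least $g=k(s+t)/2$ nonzero entries.

For sets $S,T$ of such sizes, let $\mathcal E_{S,T}$ be the event that some matrix on $S\times T$, of rank at most $2r$ and with at least $g$ nonzero entries, vanishes on $\Omega$. These events do not involve $A$ or $B$. It suffices to avoid all of them.

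**Double sampling.** Generate $\Omega$ by first drawing $\Omega^+$ at rate $2p$ and then keeping each of its elements with probability $1/2$. Given $\Omega$, each position outside it belongs to $\Omega^+$ independently with probability at least $p$. Suppose that $\mathcal E_{S,T}$ occurs, and fix a witness. Since $pg\ge8$, Chebyshev's inequality shows that, with conditional probability at least $1/2$, the witness has at least $pg/2$ nonzero entries in $\Omega^+$.

Now condition on $\Omega^+$ instead, and let $z=|\Omega^+\cap(S\times T)|$. The entries of a matrix of rank at most $2r$ are quadratic polynomials in $v=2r(s+t)$ variables. By [25], $z$ quadratic polynomials in $v$ variables have at most $\binom{2z+v}v$ zero patterns. For $0<\theta\le1$,
$$\binom{2z+v}v\le\theta^{-v}(1+\theta)^{2z+v}\le(2/\theta)^v(1+3\theta)^z.$$
A fixed pattern with at least $pg/2$ nonzero positions misses $\Omega$ with probability at most $2^{-pg/2}$. Since $\mathbb E(1+3\theta)^z\le e^{6p\theta st}$,
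$$\mathbb P(\mathcal E_{S,T})\le2\,(2/\theta)^v\,e^{6p\theta st}\,2^{-pg/2}.$$
Take $\theta=\epsilon/100$. Because $\epsilon st\le\min(k_at,k_bs)\le2g$,
$$\mathbb P(\mathcal E_{S,T})\le2\exp\Big((s+t)\big(2r\ln(200/\epsilon)-pk/10\big)\Big).$$

**Union bound.** Since $s>k_a$ and $t>k_b$, there are at most $(e/\epsilon)^{s+t}$ pairs $S,T$ of the given sizes. We have $pk=C_2rL$ and $\ln(e/\epsilon)\le L$. For large $C_2$, the probabilities of all the events therefore sum to less than $1/2$. Also $|\Omega|\le2pnm$ with probability at least $1/2$. Some outcome thus avoids every event and has the required size. $\square$
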